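# Few Jacobians Suffice for Smooth Finite-sum Function Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an average of $m$ functions subject to $N$ constraints, each an average of $n$ functions, over a compact convex set of diameter $D$. All components are convex and smooth, with constants $L_f$ and $L_g$, and each scalar constraint component is $M_g$-Lipschitz on the set. A constraint query returns the values of one component and one product with its Jacobian from each side. For any feasible problem, a randomized method reaches objective error and largest violation at most $\epsilon$ with $\tilde O(m+D\sqrt{mL_f/\epsilon})$ objective queries and
$$\tilde O\Big(n+D\sqrt{nL_g/\epsilon}+\min\big\{nN,\ (nM_gD/\epsilon)^{2/3}\big\}\Big)$$
constraint queries. The number of constraints therefore enters additively, whereas in earlier accelerated methods it multiplies $\epsilon^{-1/2}$. The term $nN$ pays for polylogarithmically many full Jacobians. No Lagrange multiplier needs to exist. For sufficiently small $\epsilon$ and $M_g\ge L_gD$, both bounds are optimal among randomized algorithms up to logarithmic factors. With a strongly convex objective and a known bound on a multiplier, the query counts are polylogarithmic in $1/\epsilon$. These results count queries; the number of projections is polynomial but is not optimized.

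## 1. Introduction.

We study the problem
$$f^*:=\min_{x\in X}\ f(x):=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad g(x):=\frac1n\sum_{j=1}^n g_j(x)\le 0, \tag{1.1}$$
where $X\subset\mathbb R^d$ is compact and convex, and $f_i:\mathbb R^d\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^N$ are smooth and convex. Examples include multi-class Neyman–Pearson classification and learning with loss constraints on many groups. Automatic differentiation multiplies the Jacobian of $g_j$ by a vector, from either side, at a constant multiple of the cost of evaluating $g_j$. Forming that Jacobian can take $N$ such products. We therefore measure complexity in component values and products.

Without function constraints, variance reduction [3] and acceleration [4] give $\tilde O(m+\sqrt{m/\epsilon})$ component gradients, which is essentially optimal [5]. Lu and Xiao [9] retain this objective complexity under deterministic constraints. The cost of the constraints themselves is less well understood, and the known methods fall into two families.

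Primal–dual methods use only products, but they converge at the rate $1/\epsilon$. This family contains the constraint extrapolation method of Boob, Deng and Lan [2] and the variance-reduced methods for variational inequalities in [6, 7]. Lin, Ma and Yang [8] combine variance reduction with a level-set scheme. Gharehmohammadlou and Boob [1] recently proposed an anchored, variance-reduced form of constraint extrapolation for (1.1). They obtain $O(\sqrt q/\epsilon)$ queries for a Lagrangian gap, where $q=\max\{m,n\}$. Their step sizes involve an optimal multiplier, and their fully finite-sum analysis assumes an additional moment bound on the iterates.

Methods of the second family reach the accelerated rate $\epsilon^{-1/2}$, but multiply it by $N$. The accelerated constrained gradient descent method (ACGD) of Zhang and Lan [10] uses a new Jacobian in every iteration. Xu [11] applies cutting planes to the multipliers and solves an accelerated subproblem for each cut.

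The $1/\epsilon$ lower bound of Ouyang and Xu [12] concerns Euclidean violation and a number of constraints that grows like $1/\epsilon$. For bilinear games with a simplex player, Karmarkar, O'Carroll and Sidford [13] showed that $\tilde O(\epsilon^{-2/3})$ products suffice. Kornowski and Shamir [14] proved a matching deterministic lower bound, and Wu and Fang [15] proved randomized lower bounds. These three works concern one fixed matrix. In (1.1) there are $n$ Jacobians, and they change with $x$.

This leaves the question of whether an accelerated method must keep paying to relearn a changing Jacobian. We show that it need not. The constraint complexity is bounded by a sum of two terms. The *curvature* term is that of an unconstrained finite sum, and the *coupling* term is that of affine constraints. Already for $m=n=1$, the product $N\epsilon^{-1/2}$ becomes $N+\epsilon^{-1/2}$. Table 1 compares the bounds.

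**Table 1.** Constraint queries, omitting logarithms and problem constants. Here $\kappa$ is a condition number. Accuracy criteria and constants differ between the rows. Our strongly convex bound needs a known multiplier bound.

| Method | Convex | Strongly convex objective |
|---|---|---|
| VaRAn-ConEx [1] | $\sqrt q/\epsilon$ | $q\epsilon^{-1/3}+\epsilon^{-2/3}$ |
| ACGD [10], forming each Jacobian | $nN/\sqrt\epsilon$ | $nN\sqrt\kappa$ |
| Theorems 8 and 10 | $n+\sqrt{n/\epsilon}+\min\{nN,(n/\epsilon)^{2/3}\}$ | $n+\sqrt{n\kappa}+\min\{nN,n^{2/3}\epsilon^{-1/3}\}$ |
| Lower bound (Theorem 11; small $\epsilon$, $M_g\ge L_gD$) | same as the row above | not studied |

The main idea is a half step. At the current point $z$, we replace $g(x)\le0$ by
$$2g\big(\tfrac{z+x}2\big)-g(z)\le0.$$
Solving this system halves the violation. Its tangent planes lie below those of $g$ by a Bregman distance, and the same distance controls the error of the old Jacobian at $z$. An outdated Jacobian thus supplies the slack that pays for the noise it causes.

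Several other ingredients have precedents. Acceleration by contraction and running averages follows [4, 16, 17]. Primal and dual anchors appear in [1, 6], and the multiplicative dual update is related to [20]. We learn a fixed Jacobian with Broyden updates [18]. Learned matrix models are central to [13], and sketched Jacobians serve as control variates in [19]. Our lower bound uses small singular values of Gaussian matrices, as in [15, 21], and a delocalization argument in the style of [22].

**Outline.** Section 1.1 fixes the model. Section 2 presents the method and analyzes it for a convex objective. Section 3 treats a strongly convex objective. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1. Notation and preliminaries.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. Entry $l$ of $g_j$ is $g_j^l$, and entry $l$ of $g$ is $g^l$. The Jacobians are $J_j(x),J(x)\in\mathbb R^{N\times d}$. Inequalities, products and square roots of vectors are entrywise. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

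An *objective query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *constraint query* $(j,x,u,v)$ returns
$$g_j(x),\qquad J_j(x)u,\qquad J_j(x)^\top v.$$
These are the operations used in [1]. The matrix $J(x)$ can be formed with $nN$ constraint queries.

Let $\mathcal D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$, applied entrywise when $h$ is a mapping. If $h:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, then [23, Theorem 2.1.5]
$$\|\nabla h(a)-\nabla h(b)\|^2\le 2L\,\mathcal D_h(a,b), \tag{1.2}$$
$$h\big(\tfrac{a+b}2\big)\le\tfrac12h(a)+\tfrac12h(b)-\tfrac1{8L}\|\nabla h(a)-\nabla h(b)\|^2, \tag{1.3}$$
with the convention $0/0=0$.

## 2. Half-step anchored primal–dual method.

**Assumption 1.** Problem (1.1) is feasible, and $X$ has diameter at most $D$. Each $f_i$ and each $g_j^l$ is convex on $\mathbb R^d$, with an $L_f$-Lipschitz or $L_g$-Lipschitz gradient, respectively. On $X$ we have $\|\nabla f_i\|\le M_f$ and $\|\nabla g_j^l\|\le M_g$. These constants are known.

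**Definition 2.** A point $x\in X$ is an *$\epsilon$-solution* if $f(x)\le f^*+\epsilon$ and $g^l(x)\le\epsilon$ for all $l\in[N]$.

The bounds in Assumption 1 apply to one row at a time, so they follow from those of [1]. If a multiplier $\lambda^*$ exists and $x$ is an $\epsilon$-solution, then the pair $(x,0)$ has gap at most $(1+\|\lambda^*\|_1)\epsilon$ in the sense of [1].

The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $m$, $n$, $N$, $(M_f+M_g)D/\epsilon$, $(L_f+L_g)D^2/\epsilon$ and the inverse failure probability. They hide no dependence on $d$.

### 2.1. One stage of the method.

For a level $\ell$, consider the system $f-\ell\le0$, $g\le0$, and its violation
$$V(x)=\max\{f(x)-\ell,\ \max_l g^l(x)\}.$$
A stage starts from $z\in X$ with $V(z)>0$ and tries to reduce $V$ by a constant factor.

We call $f-\ell$ and $g$ the two *blocks*, and we treat them alike. **Through Proposition 7, the symbols $g,n,N,L,M$ refer to either block.** Thus $N=1$ and $n=m$ for the objective block. The blocks share the primal iterate, its running average and the number of steps $S$. Each block has its own copy of every other quantity.

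We rescale $x$ so that $D=1$. We also multiply both blocks by one positive number so that
$$V(z)=\Delta:=20\ln(2\cdot10^7\,\bar N^4),$$
where $\bar N$ is the larger of the two row counts. The constants $L$ and $M$ are those after rescaling. We assume that $|g^l|\le2M$ on $X$; the proof of Theorem 8 arranges this.

**Models.** Let $A_j=J_j(z)$. A block keeps matrices $B_j$ that approximate $A_j$, together with their average $B$. It runs in one of two modes.

- In the *exact mode*, $B_j=A_j$ and we put $M_0=0$. Only $B=J(z)$ is formed. Products with $B_j$ are queries at $z$.
- In the *learning mode*, each $B_j$ starts at zero and we put $M_0=M$.

In both modes, the rows of $A_j-B_j$ initially have norm at most $M_0$.

**Parameters.** For a sufficiently large universal constant $c_*$, let
$$K=\Big\lceil c_*\Big(1+\sqrt{L/n}+(M_0^2/n)^{1/3}\Big)\Big\rceil,\qquad T=nK. \tag{2.1}$$
Let $S$ be the smallest common multiple of the two values of $K$ such that $S\ge T+c_*(1+M^2)$ for both blocks. Put $\eta=1/S$ and $\pi=T/S$.

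**Surrogates.** Given iterates $x_0,x_1,\ldots$, define
$$\bar x_t=\frac{Sz+\sum_{s<t}x_s}{S+t},\qquad \bar p_t=\frac{z+\bar x_t}2 .$$
For $0\le k<K$, *window* $k$ consists of the steps $kS/K\le t<(k+1)S/K$. In this window, set
$$\tilde x=\bar x_{kS/K},\qquad \tilde p=\bar p_{kS/K},\qquad \rho=2(K+k+1),\qquad p(x)=\tilde p+\frac{x-\tilde x}{\rho}.$$
The point $p(x)$ is a convex combination of $z$, $\tilde x$ and $x$. The surrogate and its linearization at $\tilde x$ are
$$\begin{aligned}\phi_j(x)&=2g_j(\tilde p)-g_j(z)+\rho\,[g_j(p(x))-g_j(\tilde p)],\\ \psi_j(x)&=2g_j(\tilde p)-g_j(z)+J_j(\tilde p)(x-\tilde x).\end{aligned}$$
Their averages over $j$ are $\phi$ and $\psi$.

**Estimators.** A block keeps a multiplier $\lambda$, anchors $\hat x$ and $\hat\lambda$, a snapshot $\check\lambda$, and an envelope $w$. Put $u=x-\hat x$ and $v=\lambda-\check\lambda$. Draw $j$ uniformly from $[n]$ and, independently, $\chi\sim\text{Bernoulli}(\pi)$. Set
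$$\xi=\psi(\hat x)+Bu+\frac\chi\pi\big[\phi_j(x)-\psi_j(\hat x)-B_ju\big], \tag{2.2}$$
$$\zeta=J(\tilde p)^\top\check\lambda+B^\top v+\frac\chi\pi\big[J_j(p(x))^\top\lambda-J_j(\tilde p)^\top\check\lambda-B_j^\top v\big]. \tag{2.3}$$
Their conditional means are $\phi(x)$ and $J(p(x))^\top\lambda$. The brackets are evaluated only when $\chi=1$.

---

**Algorithm 1.** One stage of the half-step anchored method

1. Set $x=z$. In each block, set $\hat x=z$ and $\lambda=\hat\lambda=w=\mathbf 1/N$, and initialize the models.
2. **For** $t=0,\dots,S-1$, perform lines 3–12.
3. &emsp;Set $x_t=x$. In each block, perform lines 4–9.
4. &emsp;&emsp;If $t$ starts a window, set $\nu=0$. In all cases, increase $\nu$ by one.
5. &emsp;&emsp;With probability $2/(\nu+1)$, set $\check\lambda=\lambda$ and compute $\psi(\hat x)$ and $J(\tilde p)^\top\check\lambda$.
6. &emsp;&emsp;Draw $(j,\chi)$, and form $\xi$ and $\zeta$ by (2.2) and (2.3).
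7. &emsp;&emsp;If $\chi=1$, set $B_j\leftarrow B_j+(A_j-B_j)\Pi$, where $\Pi$ is the orthogonal projector onto $\operatorname{span}\{u,(A_j-B_j)^\top v\}$.
8. &emsp;&emsp;For each $l$, set $\lambda_l\leftarrow\lambda_l/(1-\min\{\eta\xi_l,1/2\})$.
9. &emsp;&emsp;For each $l$ with $\lambda_l>w_l$, replace both numbers by $\sqrt{\lambda_lw_l}$.
10. &emsp;Set $x\leftarrow\operatorname{Proj}_X\big(x-\eta\sum_{\rm blocks}\zeta\big)$.
11. &emsp;While some block has $\|x-\hat x\|^2+\|\sqrt\lambda-\sqrt{\hat\lambda}\|^2>1/K$, *reset* that block: replace $x$ and $\hat x$ by their midpoint, replace $\lambda$ and $\hat\lambda$ by $\sqrt{\lambda\hat\lambda}$, and set $\nu=0$.
12. &emsp;If $\|w\|_1>100$ in some block, abort and return $z$.
13. **Output** $z^+=\frac12\sum_{\rm blocks}\frac1K\sum_{k=1}^K\frac{z+\bar p_{kS/K}}2$.

---

Most steps make no query. Line 5 occasionally spends $O(n)$ queries on a full pass, and it always does so after a reset or at the start of a window. Lines 6 and 7 spend $O(1)$ queries when $\chi=1$. Line 7 makes the sampled model exact in the directions just used, and it changes nothing in the exact mode. Line 9 keeps all past multipliers below the single vector $w$. Line 11 keeps the iterates near their anchors.

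The vector $w$ is nondecreasing. Whenever line 6 is reached,
$$0<\lambda,\hat\lambda,\check\lambda\le w,\qquad\|w\|_1\le100,\qquad\|u\|^2\le\frac1K,\qquad\|\sqrt\lambda-\sqrt{\check\lambda}\|^2\le\frac4K. \tag{2.4}$$
The last bound holds because $\lambda$ and $\check\lambda$ passed the test in line 11 with the same anchor.

### 2.2. Convergence analysis for the convex objective.

In Lemmas 3–6 we assume that some $x^*\in X$ has $V(x^*)\le0$. Let $\tau\le S$ be the number of executed steps. The event $\{t<\tau\}$ is determined before step $t$. A subscript $t$ refers to the value at line 6 of step $t$, and $\mathbb E_t$ is the expectation over the draws in that line. Define
$$\delta_t=\mathcal D_g(z,p(x_t))+2K\,\mathcal D_g(\tilde p,p(x_t))\in\mathbb R^N_+,\qquad \sigma_l(a)=\frac1n\sum_{j=1}^n\|\nabla g_j^l(a)-\nabla g_j^l(z)\|^2 .$$
The first lemma shows that the slack $\delta_t$ of the surrogate controls the Jacobian errors.

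**Lemma 3.** *At each step, with $p=p(x_t)$,*
$$\phi(x_t)+J(p)(x^*-x_t)\le-\delta_t, \tag{2.5}$$
$$\frac1n\sum_j\|\nabla g_j^l(p)-\nabla g_j^l(\tilde p)\|^2\le\frac{L\delta_{t,l}}K,\qquad\sigma_l(\tilde p)\le4L\delta_{t,l}. \tag{2.6}$$
*Moreover, for all $t\le\tau$, with each $\phi(x_s)$ taken in the window of step $s$,*
$$(1+\eta t)\,[2g(\bar p_t)-g(z)]\le g(z)+\eta\sum_{s<t}\phi(x_s). \tag{2.7}$$

*Proof.* Since $\tilde x=2\tilde p-z$, the definitions give
$$x_t=\rho p-(\rho-2)\tilde p-z,\qquad\phi(x_t)=\rho g(p)-(\rho-2)g(\tilde p)-g(z).$$
Let $h$ be the affine tangent of $g$ at $p$. The three coefficients sum to one, so
$$\phi(x_t)=h(x_t)-(\rho-2)\mathcal D_g(\tilde p,p)-\mathcal D_g(z,p).$$
Add $J(p)(x^*-x_t)$, and use $h(x^*)\le g(x^*)\le0$ and $\rho-2\ge2K$. This proves (2.5).

For (2.6), apply (1.2) to each $g_j^l$ and average over $j$. For the second bound, first split the gradient difference at $p$.

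For (2.7), let $\tilde g(x)=2g(\frac{z+x}2)-g(z)$, which is convex. Consider a window starting at $t_0$, and let $t_0\le t\le t_0+S/K$. Put $a=1+\eta t_0$, so that $\rho/2=Ka+1$, and put $x_s'=\tilde x+2(x_s-\tilde x)/\rho$. Then
$$\phi(x_s)=(Ka+1)\tilde g(x_s')-Ka\,\tilde g(\tilde x),$$
$$(1+\eta t)\bar x_t=a\,[1-K\eta(t-t_0)]\,\tilde x+\eta(Ka+1)\sum_{s=t_0}^{t-1}x_s' .$$
The coefficients in the second identity are nonnegative and sum to $1+\eta t$. Jensen's inequality gives
$$(1+\eta t)\tilde g(\bar x_t)\le a\tilde g(\tilde x)+\eta\sum_{s=t_0}^{t-1}\phi(x_s).$$
Chain these inequalities over the windows and use $\tilde g(\bar x_0)=g(z)$. ∎

The slack will be weighted by $\lambda_t$, while part of the variance is weighted by $\check\lambda_t$. The probability in line 5 connects the two weights.

**Lemma 4.** $\ \mathbb E\sum_{t<\tau}\langle\check\lambda_t,\sigma(\tilde p_t)\rangle\le2\,\mathbb E\sum_{t<\tau}\langle\lambda_t,\sigma(\tilde p_t)\rangle$.

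*Proof.* Let $a_t=\langle\check\lambda_t,\sigma(\tilde p_t)\rangle$, $U_t=\nu_ta_t$ and $U_{-1}=0$. If $\nu_t>1$, then $\nu_{t-1}=\nu_t-1$ and the window has not changed. If $\nu_t=1$, the snapshot is refreshed surely. In both cases, averaging over the coin in line 5 gives
$$\mathbb E[(\nu_t+1)a_t\mid\text{past}]\le2\langle\lambda_t,\sigma(\tilde p_t)\rangle+U_{t-1}.$$
Since $(\nu_t+1)a_t=a_t+U_t$ and $U_t\ge0$, summing over $t<\tau$ proves the claim. ∎

We next bound the second-order terms
$$Q_t=\eta^2\|\zeta_t\|^2+2\eta^2\sum_l\lambda_{t,l}\,\xi_{t,l}^2$$
and the effect of the truncation in line 8.

**Lemma 5.** *If $c_*$ is large enough, then*
$$\mathbb E\sum_{t<\tau}Q_t\le1+\mathbb E\sum_{t<\tau}\eta\langle\lambda_t,\delta_t\rangle, \tag{2.8}$$
$$\mathbb E_t\big[\eta\xi_{t,l}-\tfrac12\big]_+\le\frac{\eta\,\sigma_l(\tilde p)}{nK^2}. \tag{2.9}$$

*Proof.* For the drawn index $j$, write
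$$\alpha_l=\|\nabla g_j^l(\tilde p)-\nabla g_j^l(z)\|,\qquad\gamma_l=\|\nabla g_j^l(p)-\nabla g_j^l(\tilde p)\|.$$
Let $e_l$ be the norm of row $l$ of $(A_j-B_j)\Pi$. Line 7 replaces $A_j-B_j$ by $(A_j-B_j)(I-\Pi)$, which lowers the squared norm of row $l$ by exactly $e_l^2$. Hence, on every sample path,
$$e_{t,l}\le M_0,\qquad\sum_{t<\tau}\chi_te_{t,l}^2\le nM_0^2. \tag{2.10}$$
It also follows that the rows of $B$ have norm at most $2M$. Therefore the terms outside the bracket in (2.2) have entries of size at most $6M$, and those in (2.3) have norm at most $CM$.

The bracket in (2.2) equals
$$\rho\,\mathcal D_{g_j}(p,\tilde p)+(J_j(\tilde p)-A_j)u+(A_j-B_j)\Pi u .$$
By convexity, entry $l$ of the first term lies between $0$ and $\rho\gamma_l\|p-\tilde p\|\le\gamma_l$. Since $\eta/\pi=1/T$, we obtain
$$\eta|\xi_l|\le6\eta M+\frac\chi T\Big(\gamma_l+\frac{\alpha_l+e_l}{\sqrt K}\Big). \tag{2.11}$$

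The bracket in (2.3) equals
$$(J_j(p)-J_j(\tilde p))^\top\lambda+(J_j(\tilde p)-A_j)^\top v+((A_j-B_j)\Pi)^\top v .$$
Its first term has squared norm at most $100\sum_l\lambda_l\gamma_l^2$. For the other two, factor $v=(\sqrt\lambda-\sqrt{\check\lambda})(\sqrt\lambda+\sqrt{\check\lambda})$. By (2.4) and the Cauchy–Schwarz inequality, every $b\ge0$ satisfies
$$\Big(\sum_l|v_l|b_l\Big)^2\le\frac8K\sum_l(\lambda_l+\check\lambda_l)b_l^2 .$$
Together with (2.11), these bounds give
$$Q_t\le C\eta^2M^2+\frac{C\chi}{T^2}\sum_l\Big[\lambda_l\gamma_l^2+\frac{(\lambda_l+\check\lambda_l)\alpha_l^2}K+\frac{w_le_l^2}K\Big].$$

We sum this over $t<\tau$. Since $w_t\le w_{\tau-1}$ and $\|w_{\tau-1}\|_1\le100$, (2.10) gives
$$\sum_{t<\tau}\sum_l\chi_tw_{t,l}e_{t,l}^2\le100\,nM_0^2.$$
For the terms containing $\gamma_l$ and $\alpha_l$, we use $\mathbb E_t\chi=\eta T$, then Lemma 4, and then (2.6). The result is
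$$\mathbb E\sum_{t<\tau}Q_t\le C\eta M^2+\frac{CM_0^2}{nK^3}+\frac{CL}{nK^2}\,\mathbb E\sum_{t<\tau}\eta\langle\lambda_t,\delta_t\rangle ,$$
where $C$ does not depend on $c_*$. The choice of $K$ and $S$ now yields (2.8).

Finally, $\gamma_l\le L/K$ and $e_l\le M_0$. For large $c_*$, (2.11) therefore implies
$$\eta\xi_l\le\frac14+\frac{\chi\alpha_l}{T\sqrt K}.$$
Using $[a-\frac14]_+\le a^2$ and taking expectations proves (2.9). ∎

These estimates bound both the multipliers and the number of resets.

**Lemma 6.** *Algorithm 1 aborts with probability at most $1/10$. The number $R$ of resets of a block satisfies $\mathbb ER\le40K$.*

*Proof.* Consider the potential
$$\mathcal E=\tfrac12\|x-x^*\|^2+\sum_{\rm blocks}\Big(\tfrac12\|\hat x-x^*\|^2+\|\lambda\|_1+\|\hat\lambda\|_1+\|w\|_1\Big).$$
Initially $\mathcal E\le7.5$. For every real $s$,
$$\frac1{1-\min\{s,1/2\}}\le1+s+2s^2.$$
By this inequality and the nonexpansiveness of the projection, lines 8 and 10 increase $\mathcal E$ by at most
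$$\sum_{\rm blocks}\big(\eta\langle\lambda_t,\xi_t\rangle+\eta\langle\zeta_t,x^*-x_t\rangle+Q_t\big).$$
By unbiasedness and (2.5), the first two terms for a block have conditional mean at most $-\eta\langle\lambda_t,\delta_t\rangle$.

Line 9 does not increase $\mathcal E$, by the arithmetic–geometric mean inequality. A reset decreases $\mathcal E$ by
$$\tfrac14\|x-\hat x\|^2+\|\sqrt\lambda-\sqrt{\hat\lambda}\|^2>\frac1{4K}.$$
This identity holds with any point in place of $x^*$, so the loop in line 11 always terminates.

Summing over the steps and applying (2.8) to both blocks gives
$$\mathbb E\Big[\mathcal E_{\rm final}+\sum_{\rm blocks}\frac R{4K}\Big]\le9.5.$$
An abort implies $\mathcal E_{\rm final}>100$. Both claims follow. ∎

**Proposition 7.** *Run Algorithm 1 with a budget of $CnK\ln(2S)$ queries per block, for a large enough constant $C$, and return $z$ if a budget would be exceeded. The formation of $J(z)$ in the exact mode is not charged to this budget. If $\min_XV\le0$, the returned point has violation at most $\frac{15}{16}V(z)$ with probability at least $1/2$.*

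*Proof.* We analyze the run without budgets. The counter $\nu$ is set to zero at most $K+R$ times. Between two such times, the probabilities in line 5 sum to at most $2\ln(S+1)$. The expected number of steps with $\chi=1$ is at most $T$. By Lemma 6, the expected number of queries is $O(nK\ln(2S))$. By Markov's inequality, some budget is exceeded with probability at most $1/10$.

Fix a block and a row $l$. Put $s_t=\min\{\eta\xi_{t,l},1/2\}$. Lines 9 and 11 preserve the product $\lambda_l\hat\lambda_lw_l$, and line 8 divides it by $1-s_t$. Since $(1-a)e^a\le1$ for all real $a$, the process
$$Z_t=\frac{\exp\big(\sum_{t'<t}\mathbb E_{t'}s_{t'}\big)}{N^3\,\lambda_{t,l}\,\hat\lambda_{t,l}\,w_{t,l}},$$
stopped at $\tau$, is a nonnegative supermartingale with $Z_0=1$. By Ville's maximal inequality and a union bound, with probability at least $9/10$ we have $Z_t\le20N$ for all times, rows and blocks.

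Thus, with probability at least $7/10$, these bounds hold, no budget is exceeded, and there is no abort. We work on this event. Then, for all $t\le S$,
$$\sum_{t'<t}\mathbb E_{t'}s_{t'}\le\ln(20N^4\cdot100^3)\le\Delta/20.$$
Let $\bar\sigma_l=\frac1K\sum_{k=1}^K\sigma_l(\bar p_{kS/K})$. Using unbiasedness, (2.9) and $\sigma_l(\bar p_0)=0$, we obtain
$$\eta\sum_{t'<t}\phi^l(x_{t'})\le\frac\Delta{20}+\frac{\bar\sigma_l}{nK^2}.$$
Substituting this into (2.7) gives
$$2g^l(\bar p_t)-g^l(z)\le\frac\Delta{1+\eta t}+\frac\Delta{20}+\frac{\bar\sigma_l}{nK^2}.$$

The second half step, in line 13, removes the last term. Indeed, applying (1.3) to each component and averaging gives
$$g^l\Big(\frac{z+\bar p_t}2\Big)\le\frac34g^l(z)+\frac14\big[2g^l(\bar p_t)-g^l(z)\big]-\frac{\sigma_l(\bar p_t)}{8L}.$$
Average this over the times in line 13. The times of the present block carry half of the weight, and $\frac1K\sum_{k=1}^K(1+k/K)^{-1}\le\ln2$ for each block. By convexity,
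$$g^l(z^+)\le\Big(\frac34+\frac{\ln2}4+\frac1{80}\Big)\Delta+\frac{\bar\sigma_l}{4nK^2}-\frac{\bar\sigma_l}{16L}\le\frac{15}{16}\Delta,$$
because $nK^2\ge4L$. ∎

We now return to the notation and scaling of (1.1).

**Theorem 8.** *Let Assumption 1 hold, and let $\epsilon>0$ and $\theta\in(0,1)$. A randomized algorithm returns an $\epsilon$-solution with probability at least $1-\theta$. It uses*
$$\tilde O\big(m+D\sqrt{mL_f/\epsilon}\big)$$
*objective queries and, at the user's choice, one of the following:*

*(a) $\tilde O(1)$ evaluations of the Jacobian $J$ and $\tilde O\big(n+D\sqrt{nL_g/\epsilon}\big)$ constraint queries;*

*(b) $\tilde O\big(n+D\sqrt{nL_g/\epsilon}+(nM_gD/\epsilon)^{2/3}\big)$ constraint queries.*

*In particular, it suffices to make*
$$\tilde O\Big(n+D\sqrt{nL_g/\epsilon}+\min\big\{nN,\ (nM_gD/\epsilon)^{2/3}\big\}\Big) \tag{2.12}$$
*constraint queries in total.*

*Proof.* Evaluate $f$ and $g$ at some $z_0\in X$. If $g^l(z_0)<-M_gD$, add a constant to row $l$ so that $g^l(z_0)=-M_gD$. That row is nonpositive on $X$ both before and after the change. Feasibility gives $g^l\le M_gD$ on $X$ for every row, so now $|g^l|\le2M_gD$ on $X$.

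The interval $I=[f(z_0)-M_fD,\ f(z_0)+M_fD]$ contains $f^*$, and $|f-\ell|\le2M_fD$ on $X$ for $\ell\in I$. The bound on values assumed in Section 2.1 therefore holds for both blocks.

To *test* a level $\ell\in I$, start from $z_0$ and run the stage of Proposition 7 repeatedly. After each run, evaluate $V$ with $m+n$ queries and keep the better point. Accept $\ell$ as soon as $V\le\epsilon/2$. Reject it if this has not happened after $C(b+\ln(b/\theta))$ runs, where $b=\ln(3+(M_f+M_g)D/\epsilon)$.

If $\ell\ge f^*$, then $O(b)$ successful runs suffice, and each run succeeds with conditional probability at least $1/2$. By a Chernoff bound and a union bound, with probability at least $1-\theta$ none of $O(b)$ tests rejects a level $\ell\ge f^*$.

Test the upper end of $I$ and then bisect. An accepted midpoint becomes the upper end, and a rejected midpoint becomes the lower end. Stop when the length is at most $\epsilon/2$. On the event above, the lower end never exceeds $f^*$. Hence the point found for the final upper end is an $\epsilon$-solution.

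There are $\tilde O(1)$ stages, and each starts with $V(z)>\epsilon/2$. The rescaled constants of the constraint block are therefore at most $2\Delta L_gD^2/\epsilon$ and $2\Delta M_gD/\epsilon$, and similarly for the objective block. The budgets of Proposition 7 apply whether or not $\ell\ge f^*$.

Use the exact mode for the objective block, whose Jacobian costs $m$ queries. Use the exact mode for the constraint block in (a), and the learning mode in (b). The stated counts follow from (2.1). ∎

**Remark 9.** A stage takes $S$ steps. Each step needs one projection and $O(1)$ products with stored matrices. The number $S$ is polynomial in the parameters, but it contains a term of order $((M_f+M_g)D/\epsilon)^2$. Theorem 8 thus improves the query complexity and makes no claim of a better running time. Variant (a) stores a single $N\times d$ matrix, while variant (b) stores one model per component.

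## 3. Strongly convex objective function.

With strong convexity, restarting on shrinking balls removes the polynomial dependence on $\epsilon$ from the curvature terms. Only the average $f$ needs to be strongly convex.

**Theorem 10.** *Let Assumption 1 hold and let $f$ be $\mu$-strongly convex on $X$. Suppose that the Lagrangian of (1.1) has a saddle point $(x^*,\lambda^*)$, and that $\mu$ and a bound $\Lambda\ge1+\|\lambda^*\|_1$ are known. Then an $\epsilon$-solution can be found with probability at least $1-\theta$ using $\tilde O(m+\sqrt{m\Lambda L_f/\mu})$ objective queries and*
$$\tilde O\Big(n+\sqrt{\frac{n\Lambda L_g}\mu}+\min\Big\{nN,\ n^{2/3}\Big(\frac{\Lambda M_g^2}{\mu\epsilon}\Big)^{1/3}\Big\}\Big)$$
*constraint queries.*

*Proof.* The point $x^*$ minimizes the strongly convex function $f+\langle\lambda^*,g\rangle$ over $X$, with value $f^*$. Hence every $\epsilon'$-solution $x$ satisfies
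$$\tfrac\mu2\|x-x^*\|^2\le f(x)+\langle\lambda^*,g(x)\rangle-f^*\le\Lambda\epsilon'.$$

Let $\epsilon_s=2^{-s}(M_f+M_g)D$. Every point of $X$ is an $\epsilon_0$-solution. Given an $\epsilon_s$-solution, intersect $X$ with the ball of radius $\sqrt{2\Lambda\epsilon_s/\mu}$ around it. This set contains $x^*$, and its squared diameter is at most $16\Lambda\epsilon_{s+1}/\mu$.

Apply Theorem 8 on this set with accuracy $\epsilon_{s+1}$, and repeat until the accuracy is at most $\epsilon$. There are logarithmically many rounds, and each obeys the stated bounds. Divide the failure probability $\theta$ among them. ∎

## 4. Lower complexity bounds.

The bounds below hold for arbitrary randomized algorithms with exact answers. We impose no linear-span condition.

**Theorem 11.** *There are universal constants $c>0$ and $N_0$ with the following property. Fix $m,n,N$, the constants of Assumption 1 with $M_f\ge M_g+L_fD$, and $\epsilon>0$. Suppose an algorithm returns an $\epsilon$-solution with probability at least $1/2$ on every such instance, in every dimension. Then in the worst case it makes:*

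*(a) $\tilde\Omega(D\sqrt{mL_f/\epsilon})$ objective queries, if $\epsilon\le cL_fD^2/(m\ln2m)$;*

*(b) $\tilde\Omega(D\sqrt{nL_g/\epsilon})$ constraint queries, if $\epsilon\le cL_gD^2/(n\ln2n)$ and $M_g\ge L_gD$;*

*(c) $\tilde\Omega(\min\{nN,(nM_gD/\epsilon)^{2/3}\})$ constraint queries, if $N\ge N_0$ and $\epsilon\le cM_gD/\sqrt{n\ln2n}$. This holds even for affine constraints and a known linear objective.*

Under the condition of (a), the objective bound of Theorem 8 is optimal up to logarithms. Under the conditions of (b), the curvature term dominates $n$, and it also dominates $nN$ up to a constant when $N<N_0$. The accuracy condition of (c) then holds as well. Hence (2.12) is optimal up to logarithms for every $N$ in this regime.

Parts (a) and (b) are essentially due to Woodworth and Srebro [5]. We include a short derivation in our model. All three parts follow from a statement about sums of Gaussian matrices.

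**Proposition 12.** *There are universal constants $c_0>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $n\ge1$. Let $G_1,\dots,G_n\in\mathbb R^{k\times(k+1)}$ have independent standard Gaussian entries, and let $G=n^{-1/2}\sum_jG_j$. Suppose an algorithm adaptively computes at most $c_0nk/\ln^3k$ products $G_ju$ or $G_j^\top v$, and outputs $x$. Then*
$$|x_1|\le12\|Gx\|$$
*with probability at least $0.99$.*

We use a theorem of Szarek [24, Theorem 1.2]. If $s_1\ge\dots\ge s_q$ are the singular values of a $q\times q$ standard Gaussian matrix and $1\le r\le q/2$, then
$$\mathbb P\big(s_{q-r}>Cr/\sqrt q\big)\le Ce^{-cr^2}. \tag{4.1}$$

*Proof of Proposition 12.* Condition on the random seed of the algorithm. Write
$$\sqrt{1+k^{-2}}\,G_j=U_j+k^{-1}U_j',$$
with independent standard Gaussian matrices $U_j,U_j'$. Put $A=n^{-1/2}\sum_jU_j$ and $A'=n^{-1/2}\sum_jU_j'$. At any time, let $P_j$ and $Q_j$ be the orthogonal projectors onto the spans of the left and right vectors multiplied with $G_j$ so far.

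*Step 1: Unexplored subspaces.* We maintain subspaces $\mathcal L\subset\mathbb R^k$ and $\mathcal R\subset\mathbb R^{k+1}$, initially the whole spaces. Let $H_j^{\mathcal L}$ be the compression of $I+k^2P_j$ to $\mathcal L$, and let $H_j^{\mathcal R}$ be the compression of $I+k^2Q_j$ to $\mathcal R$. We enforce
$$\frac1n\sum_j(H_j^{\mathcal L})^{-1}\succeq\frac34I,\qquad\frac1n\sum_j(H_j^{\mathcal R})^{-1}\succeq\frac34I. \tag{4.2}$$
When a product is requested, update the projectors. Then, as long as some unit vector $a$ violates one of these inequalities, *remove* it: intersect the corresponding subspace with $a^\perp$. The removed vectors are determined before the answer is given.

Consider the nonnegative potential $\sum_j(\ln\det H_j^{\mathcal L}+\ln\det H_j^{\mathcal R})$. A product raises it by at most $\ln(1+k^2)$. Compressing a positive definite matrix $H$ to $a^\perp$ multiplies its determinant by $a^\top H^{-1}a$. A removal therefore changes the potential by
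$$\sum_j\ln(a^\top H_j^{-1}a)\le\sum_j(a^\top H_j^{-1}a-1)<-n/4.$$
Thus at most $4c_0k\ln(1+k^2)/\ln^3k$ vectors are ever removed. Let $s$ be this bound plus two.

Put $r=\lceil\log_2k\rceil+10$ and $\beta=Cr/\sqrt k$, with $C$ large enough for (4.1). For small $c_0$ and large $k_0$,
$$s\le k,\qquad256\,s\beta^2\le1. \tag{4.3}$$

*Step 2: The remaining randomness.* The answers reveal $\mathcal P_j(U_j+k^{-1}U_j')$, where
$$\mathcal P_j=I-(I-P_j)\otimes(I-Q_j)\preceq P_j\otimes I+I\otimes Q_j$$
is an orthogonal projector on the space of matrices. Each request is a function of the earlier answers. By successive Gaussian conditioning, given the transcript the $U_j$ are independent Gaussians with precision operators $I+k^2\mathcal P_j$.

Condition also on the parts of all $U_j$ orthogonal to $\mathcal L\otimes\mathcal R$. The precision of the remaining part of $U_j$ is the compression of $I+k^2\mathcal P_j$, which is at most $H_j^{\mathcal L}\otimes H_j^{\mathcal R}$. Its covariance is therefore at least
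$$(H_j^{\mathcal L})^{-1}\otimes(H_j^{\mathcal R})^{-1}\succeq(H_j^{\mathcal L})^{-1}\otimes I+I\otimes(H_j^{\mathcal R})^{-1}-I.$$
By (4.2), the average of these covariances is at least $I/2$. Consequently, given the transcript, we may represent
$$A=A_0+Z/\sqrt2, \tag{4.4}$$
where $Z$ is standard Gaussian on $\mathcal L\otimes\mathcal R$ and is independent of $A_0$.

*Step 3: Testing a direction.* Let $a\in\mathcal R$ be a unit vector determined by the transcript, and put $A_a=A(I-aa^\top)$. Call an $r$-dimensional subspace $E\subset\mathbb R^k$ *admissible* if every unit vector $y\in E$ satisfies
$$\|A_a^\top y\|\le\beta,\qquad\|\operatorname{Proj}_{\mathcal L}y\|^2\ge\tfrac12.$$
If an admissible subspace exists, choose one measurably as a function of $A_a$ and the transcript. Say that the test *fails* if such an $E$ exists and $\|\operatorname{Proj}_EAa\|<1/4$.

In (4.4), the vector $Za$ is independent of $A_0$ and $Z(I-aa^\top)$. Given these two matrices, $E$ is fixed and $\operatorname{Proj}_EAa$ is Gaussian on $E$ with covariance at least $I/4$. Its density is at most one, and a ball of radius $1/4$ in $E$ has volume at most $2^{-r}$. So the test fails with conditional probability at most $2^{-r}$.

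Suppose that $E$ exists and the test does not fail. Projecting the identity $\langle a,x\rangle Aa=Ax-A_ax$ onto $E$ gives
$$|\langle a,x\rangle|\le4\big(\|Ax\|+\beta\|x\|\big)\qquad\text{for all }x\in\mathbb R^{k+1}. \tag{4.5}$$
Vectors in $\mathcal L$ are tested symmetrically, with $A^\top$ in place of $A$.

We test the following vectors:

- the first coordinate vector of $\mathbb R^{k+1}$, at time zero;
- each removed vector, using the transcript and subspaces from just before the request that caused its removal;
- the normalized projection of the output onto the final $\mathcal R$, if it is nonzero.

There are at most $s$ tests. Some test fails with probability at most $s2^{-r}\le2^{-10}$.

*Step 4: Induction.* Append a Gaussian row to $A$ and apply (4.1). Deleting a row cannot increase a singular value. Hence, with probability tending to one as $k\to\infty$, the $r$ smallest of the $k$ singular values of $A$ are at most $\beta$. The bound $\|A'\|\le3\sqrt k\le k\beta$ also holds with probability tending to one.

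For large $k_0$, with probability at least $0.99$ both events hold and no test fails. We work on this event. Let $E_L$ and $E_R$ be the left and right singular subspaces for these $r$ singular values.

We claim that (4.5), or its transposed form, holds for every tested vector. Suppose it holds for all vectors removed before the current request. Then every unit vector $y\in E_L$ has inner product at most $8\beta$ in absolute value with each removed left vector. These vectors form an orthonormal basis of $\mathcal L^\perp$, so
$$\|\operatorname{Proj}_{\mathcal L^\perp}y\|^2\le64s\beta^2\le\tfrac14.$$
Also $\|A_a^\top y\|\le\|A^\top y\|\le\beta$ for every unit vector $a$. Thus $E_L$ is admissible for each current right test. Symmetrically, $E_R$ is admissible for each current left test. In particular, an admissible subspace exists in each test, and the claim follows.

The output $x$ lies in the span of at most $s$ orthonormal tested vectors. By (4.5) and (4.3),
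$$\beta\|x\|\le4\sqrt s\,\beta\big(\|Ax\|+\beta\|x\|\big)\le\tfrac14\big(\|Ax\|+\beta\|x\|\big).$$
Hence $\beta\|x\|\le\|Ax\|/3$. The first test now gives $|x_1|\le\frac{16}3\|Ax\|$. Finally,
$$\sqrt2\,\|Gx\|\ge\|Ax\|-k^{-1}\|A'x\|\ge\tfrac23\|Ax\|.$$
Therefore $|x_1|\le8\sqrt2\,\|Gx\|\le12\|Gx\|$. ∎

*Proof of Theorem 11.* We construct instances whose diameter and regularity constants are universal. Rescaling the variable and the function values gives the general statement. Unused constraint rows are zero. If the algorithm exceeds the supposed query bound on some draw, we stop it there.

Take $G_j$ as in Proposition 12 and put $H^2=Ck\ln(2n)$. By Gaussian concentration, $\max_j\|G_j\|\le H$ with probability at least $0.99$. The kernel of a $k\times(k+1)$ standard Gaussian matrix is a uniformly random line. So, for a small universal $c_1>0$, with probability at least $0.99$ it contains a unit vector whose first coordinate is at least $c_1/\sqrt k$.

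*Part (c).* Let $X$ be the unit ball in $\mathbb R^{k+1}$, and set
$$f(x)=-x_1,\qquad g_j(x)=(G_jx,\,-G_jx)/H .$$
A constraint query is simulated by three products. With probability at least $0.97$, all rows are 1-Lipschitz, $f^*\le-c_1/\sqrt k$, and the conclusion of Proposition 12 holds for an algorithm making at most $c_0nk/(3\ln^3k)$ queries.

An $\epsilon$-solution has $\|Gx\|\le\epsilon H\sqrt{nk}$. On the above event, success therefore requires
$$c_1/\sqrt k-\epsilon\le x_1\le12\epsilon H\sqrt{nk}.$$
This is impossible if $k^3\le c/(\epsilon^2n\ln2n)$. Choose the largest integer $k$ that satisfies this inequality and $2k\le N$. The hypotheses ensure $k\ge k_0$, and (c) follows.

*Parts (a) and (b).* Let $x=(x^1,\dots,x^n)$ range over the product of $n$ copies of
$$Y=\big\{y\in\mathbb R^{k+1}:\ \|y\|\le n^{-1/2},\ y_1=c_1(nk)^{-1/2}\big\}.$$
Set $F_j(x)=\|G_jx^j\|^2/(2H^2)$ and $F=\frac1n\sum_jF_j$. When $\max_j\|G_j\|\le H$, each $F_j$ is convex and 1-smooth, and it is 1-Lipschitz on this set. Its value and gradient cost two products.

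Put $T_0=c_0k/\ln^3k$, and suppose the algorithm uses at most $nT_0/4$ products. Call $j$ *exceptional* in either of two cases: the kernel of $G_j$ misses $Y$, or $G_j$ is used at most $T_0$ times and the output has $12\|G_jx^j\|<|x^j_1|$.

Apply Proposition 12 to $G_j$ alone, treating the other matrices as internal randomness and stopping before $G_j$ is used more than $T_0$ times. It follows that each $j$ is exceptional with probability at most $0.02$. By Markov's inequality, with probability at least $0.9$ there are at most $n/5$ exceptional indices.

At most $n/4$ matrices are used more than $T_0$ times. Hence, for at least $n/2$ indices, $\min F_j=0$ while $\|G_jx^j\|\ge c_1/(12\sqrt{nk})$. Since the problem is separable,
$$F(x)-\min F\ge\frac c{nk^2\ln2n}.$$
Choose the largest integer $k$ for which the right side exceeds $2\epsilon$. The accuracy hypothesis ensures $k\ge k_0$. Thus $\tilde\Omega(\sqrt{n/\epsilon})$ queries are needed to minimize $F$ within $2\epsilon$.

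Part (a) follows by taking $f_i=F_i$, with $m$ in place of $n$. For (b), add a variable $y\in[0,1]$ and minimize $y$ subject to the single constraint with components $F_j(x)-y$. Any $\epsilon$-solution minimizes $F$ within $2\epsilon$. This instance is valid with $D=3$ and $L_g=1$, and its constraint gradients have norm at most $\sqrt2\le L_gD$. ∎

## 5. Conclusion.

For smooth convex components, polylogarithmically many Jacobians are enough to solve (1.1) with the accelerated query complexity of unconstrained finite sums. When only values and products are available, the costs of curvature and coupling add. The resulting bound needs no multiplier and is optimal up to logarithms under the conditions of Theorem 11(a) and (b).

Three questions remain open here. We have not shown that the curvature term is optimal when $M_g$ is much smaller than $L_gD$. We have not studied the optimal dependence on $\Lambda$ in Theorem 10. Finally, it would be useful to attain the same query bounds with far fewer projections.
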